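# Batch size as a leverage constraint in machine-learned pension investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the problem that a pension strategy solves when it is trained by simulation under Exponential Kihlstrom–Mirman preferences. The time-discretised problem is degenerate: every fixed-weight strategy that ever holds stock has expected utility $-\infty$. The training objective is not, because it takes the logarithm of a finite batch average. We prove that, with batches of size $N$ and weights revised every $h$ years, it is asymptotically equivalent to the continuous-trading problem with the stock proportion capped at an explicit multiple of $\log\log N/\sqrt{h\log N}$. A small consumption floor acts in the same way, with a cap that depends on age. We deduce a necessary and sufficient condition, with its exact constant, for the minimisers to approach the continuous-trading optimum.

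## Introduction

Expected utility gives a precise meaning to the best pension strategy, but a network trained by simulation never evaluates an expectation. It evaluates an average over finitely many scenarios. The distinction matters when the utility function attaches great weight to rare events.

Armstrong, Buescu, Dalby and Hobbs [1] train networks to invest and draw down a tontine in a Black–Scholes market. They use the Exponential Kihlstrom–Mirman preferences of [2] with a negative power felicity. Portfolio weights are held fixed between annual decision dates, and the loss is the logarithm of a batch average. In decumulation, their fixed-parameter networks match a convergent scheme for continuous trading with a mean certainty equivalent error of $0.70\%$.

Our goal is to determine which control problem such a network is being asked to solve. One would expect this to be expected utility maximisation over fixed-weight strategies. However, the loss is the exponential of a negative power of consumption, so it is not integrable against a lognormal return. The exact solution of that problem holds only bonds, however often the weights are revised. Any stock in a trained strategy is therefore there because the far tail has been cut off, by finite sampling or by a floor on consumption.

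Our main contribution is to show that this cut-off is a leverage constraint. Let $\rho<0$ be the satiation parameter and $\sigma$ the volatility. Without a floor, the training problem is asymptotically equivalent to the continuous-trading problem in which the stock proportion satisfies
$$
|\pi_t|\le \frac{\log\log N}{|\rho|\,\sigma\sqrt{2h\log N}} .
$$
The equivalence covers values and consumption plans, and it is uniform in $h$. The same theorem treats a floor, either alone or together with a finite batch.

Our second contribution is to determine when the cap is harmless. This happens exactly when it is at least the Merton ratio of the felicity. Hence, as $N\to\infty$, the training problem converges to the continuous-trading problem if and only if
$$
\limsup \frac{h\log N}{(\log\log N)^2}\le \frac{(1-\rho)^2}{2\rho^2\theta^2},
$$
where $\theta$ is the Sharpe ratio. Risk aversion, adequacy, mortality and wealth do not enter this condition. It is an *upper* bound on the batch size.

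Our results concern near-minimisers of the expected batch loss over all strategies. We do not analyse the optimiser, the architecture or the reuse of a finite data set. We treat decumulation, which is the case validated in [1], and we impose no upper bound on consumption.

The fragility of expected utility under changes to the tails is well known [3]. Discrete trading can also leave a constraint behind in the limit. An investor who buys and holds between dates is confined to $\pi\in[0,1]$ [4], and Temme [5] proves convergence to this constrained problem for power utility. That constraint comes from solvency, and fixed-weight strategies remove it. Kreps and Schachermayer [6] study convergence of optimal expected utility along random-walk markets with bounded steps. None of [4, 5, 6] involves sampling.

The closest idea in numerical analysis is due to Hutzenthaler and Jentzen [7]. They show that a Monte Carlo Euler estimate can converge while its expectation diverges, because the responsible events are not sampled. In our setting an optimiser moves to the edge of what the sample can detect, and we locate that edge. Javeed and Milz [8] study a complementary failure in discretised control, caused by too few samples per time step.

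The expected logarithm of a sample mean is the importance-weighted bound of [9], and its domination by extreme terms is the mechanism of the random energy model [10]. Its optimistic bias as an estimate of entropic risk is studied in [11], under exponential moment assumptions that fail here. That a batch size can act as a risk parameter is known for mini-batch risk measures [12, 13]. To our knowledge, neither the leverage cap nor the threshold has appeared before.

Section 1 sets out the problem and its degeneracy. Section 2 gives the cap and the threshold. Section 3 examines fixed time steps and glide paths, and Section 4 concludes. The proofs are in the appendices.

## 1 The Pension Problem and its Training Objective

### 1.1 The Decumulation Problem

The stock has drift $\mu$ and volatility $\sigma>0$, and the interest rate is $r<\mu$. The filtration $(\mathcal F_t)$ is generated by the driving Brownian motion $W$. We put $\theta=(\mu-r)/\sigma$ and $H_t=\exp(-\theta W_t-\theta^2t/2)$. Under the measure $\mathbb Q$ with density $H_T$, the process $W^{\mathbb Q}_t=W_t+\theta t$ is a Brownian motion.

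Consumption takes place at dates $0,1,\dots,T$, where $T\ge1$, and *year $j$* is the interval $[j-1,j)$. A member's last consumption date is $t$ with probability $\bar p_t$, independently of the market, and $\bar p_T>0$. In an infinite tontine, paying one unit to each survivor at date $j$ costs $b_j=e^{-rj}\sum_{t\ge j}\bar p_t$ per initial member.

A *strategy* has two parts. The first is a progressively measurable stock proportion $\pi$ with $\int_0^T\pi_t^2\,dt<\infty$. The second is a set of $\mathcal F_j$-measurable consumption proportions, with $c_j\in(0,1)$ for $j<T$ and $c_T=1$. Given initial wealth $X_{0-}=x>0$, the growth factor, discounted fund and *consumption plan* are
$$
Y_t=\exp\Big(\int_0^t\sigma\pi_s\,dW^{\mathbb Q}_s-\tfrac12\int_0^t\sigma^2\pi_s^2\,ds\Big),\qquad
X_t=xY_t\prod_{i\le t}(1-c_i),\qquad C_j=\frac{c_jX_{j-}}{b_j}.
$$
Thus $C_j\le xY_j/b_j$ and
$$
X_t+\sum_{i\le t}b_iC_i=x+\int_0^t\sigma\pi_sX_s\,dW^{\mathbb Q}_s. \tag{1}
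$$

As in [1], the felicity is $u(z)=(z^\rho-a^\rho)/\rho$ with $\rho<0$ and $a>0$, and the risk aversion is $\alpha>0$. Write $\gamma=-\rho$ and $\beta=\alpha/\gamma$. The expected utility is $-\mathbb E L(C)$, where
$$
L(C)=\sum_{t=0}^T\bar p_t\exp\Big(-\alpha\sum_{j\le t}u(C_j)\Big)=\sum_{t=0}^Tq_t\exp\Big(\beta\sum_{j\le t}C_j^{-\gamma}\Big)
$$
and $q_t=\bar p_te^{-\beta(t+1)a^{-\gamma}}$. The function $L$ is smooth, strictly convex and strictly decreasing in each variable. With $q=q_T$,
$$
q\exp\Big(\beta\sum_{j=0}^TC_j^{-\gamma}\Big)\le L(C)\le \exp\Big(\beta\sum_{j=0}^TC_j^{-\gamma}\Big). \tag{2}
$$

For $\kappa\in[0,\infty]^T$, let $\mathcal A(\kappa)$ be the set of strategies with $|\pi_t|\le\kappa_j$ throughout each year $j$. The *capped problem* has value
$$
v(\kappa)=\inf_{\mathcal A(\kappa)}\log\mathbb E L(C).
$$
In particular, $v(\infty)$ is the continuous-trading value and $v(0)$ is the value with bonds only.

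The optimal bond plan $C^0$ minimises $L$ subject to $b\cdot C=x$, so $\nabla L(C^0)=-yb$ for some $y>0$. We write $c^0$ and $X^0$ for its consumption proportions and fund, and set $L_0=L(C^0)=e^{v(0)}$.

### 1.2 Degeneracy of the Fixed-Weight Problem

Let $1/h$ be a positive integer, and put $Z_t=(W_{t+h}-W_t)/\sqrt h$ for $t$ in the grid $\{0,h,\dots,T-h\}$. A strategy belongs to $\mathcal A^h$ if $\pi$ is constant on each grid interval and every decision is a function of the increments $Z_s$ observed so far. The networks of [1] use $h=1$.

**Proposition 1.1 (Degeneracy).** *Consider a strategy in $\mathcal A^h$. If $\mathbb EL(C)<\infty$, or if $C_T$ is almost surely bounded below by a positive constant, then $\pi=0$ almost surely. Hence, for every $h$,*
$$
\inf_{\mathcal A^h}\log\mathbb EL(C)=v(0)>v(\infty).
$$

*Proof.* See Appendix D. ∎

The model of [1] includes a positive lower bound on consumption. By Proposition 1.1, this excludes the stock if it is read as a constraint that the fund must meet. The other reading is that consumption is raised to a floor $f$ when the loss is evaluated. We cover this by defining
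$$
L^f(C)=L(C_0\vee f,\dots,C_T\vee f),\qquad f\ge0.
$$

### 1.3 The Batch Objective

The logarithm in the loss of [1] is introduced for numerical stability, and on a single fixed sample it does not change the minimiser. When batches are redrawn, however, stochastic gradient descent targets the expectation of the batch loss, and the logarithm lies inside that expectation.

**Definition 1.2 (Training Problem).** For a random loss $\ell$ with independent copies $\ell_1,\ell_2,\dots$, let
$$
J_N(\ell)=\mathbb E\log\Big(\frac1N\sum_{i=1}^N\ell_i\Big),\qquad J_\infty(\ell)=\log\mathbb E\ell .
$$
The training problem has value $\hat v(N,h,f)=\inf_{\mathcal A^h}J_N(L^f(C))$.

Constant risky strategies have a finite objective unless $(N,f)=(\infty,0)$, which is the case covered by Proposition 1.1.

## 2 The Implied Leverage Cap

### 2.1 Motivation for the Cap

We begin with an informal calculation. An adverse shock of $z$ standard deviations in one step multiplies $C_j^{-\gamma}$ at later dates by about $\exp(\gamma\sigma|\pi|\sqrt h\,z)$. A batch contains shocks up to about $z=\sqrt{2\log N}$, and a single scenario dominates the batch once its log-loss exceeds $\log N$. A position should therefore go unpenalised when $\gamma\sigma|\pi|\sqrt{2h\log N}<\log\log N$. Only one-step shocks matter, because the strategy can sell its stock after a fall.

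With a floor, a shock in year $j$ can add at most $\beta(T-j+1)f^{-\gamma}$ to the log-loss. This quantity replaces $\log N$ when it is the smaller of the two.

**Definition 2.1 (Implied Cap).** For $j=1,\dots,T$, let
$$
F_j=\beta(T-j+1)f^{-\gamma},\qquad \Lambda_j=\min(\log N,F_j),\qquad
\kappa_j=\frac{\log\Lambda_j}{\gamma\sigma\sqrt{2h\Lambda_j}} . \tag{3}
$$
A *training sequence* is a sequence $(N_n,h_n,f_n)$ with $N_n\to\infty$ and $f_n\to0$. We allow $N_n=\infty$ or $f_n=0$, but not both, and the steps $h_n$ are arbitrary. We write $\hat v_n$ and $\kappa^n$ for its values and caps. Strategies in $\mathcal A^{h_n}$ are *near-minimisers* if their objective is $\hat v_n+o(1)$.

### 2.2 Convergence to the Capped Problem

We measure each value by its improvement over bonds. This keeps the result informative when the cap tends to zero.

**Theorem 2.2 (Batch Size as a Leverage Cap).** *Along any training sequence the following hold.*

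*(i) The values satisfy*
$$
\frac{v(0)-\hat v_n}{v(0)-v(\kappa^n)}\longrightarrow1 .
$$
*In particular, $\hat v_n-v(\kappa^n)\to0$.*

*(ii) Let $(c^n,\pi^n)$ be near-minimisers and let $\epsilon>0$. With probability tending to one, $|\pi^n_t|\le(1+\epsilon)\kappa^n_j$ throughout every year $j$.*

*(iii) Let $C^n$ be the plans of near-minimisers, and let $\hat C^n$ be plans from $\mathcal A(\kappa^n)$ with $\log\mathbb EL(\hat C^n)=v(\kappa^n)+o(1)$. Then $C^n-\hat C^n\to0$ in probability.*

*Proof.* See Appendix B. ∎

Two things must be shown. First, a strategy that exceeds the cap suffers a detectable crash, whatever it does afterwards. Second, any capped strategy can be imitated on the grid, with a stop-loss rule making the remaining tail negligible.

### 2.3 Identifying the Threshold

The felicity has relative risk aversion $1+\gamma$, so its Merton ratio is
$$
\pi_M=\frac{\mu-r}{(1+\gamma)\sigma^2}.
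$$

**Theorem 2.3 (When a Cap is Harmless).** *The continuous-trading problem has a unique optimal plan $C^*$, and it is financed with $0\le\pi^*\le\pi_M$. Moreover, $v(\kappa)=v(\infty)$ if and only if $\kappa_j\ge\pi_M$ for every $j$.*

*Proof.* See Appendix C. ∎

The proof uses the martingale method [14] one year at a time, as in [1, 2]. The step from a bound on risk aversion to a bound on the portfolio is of the kind studied by Xia [15]. The additional ingredient is that the recursion preserves log-convexity of the value function in the variable $w^{-\gamma}$, where $w$ is wealth.

**Theorem 2.4 (Threshold for Consistency).** *Along a training sequence, let $R_n=h_n\Lambda^n_1/(\log\Lambda^n_1)^2$. Then $\hat v_n\to v(\infty)$ if and only if*
$$
\limsup_n R_n\le\frac{(1+\gamma)^2}{2\gamma^2\theta^2}. \tag{4}
$$
*In that case the plans of all near-minimisers converge in probability to $C^*$. At the other extreme, $\hat v_n\to v(0)$ if and only if $R_n\to\infty$.*

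*Proof.* See Appendix C. ∎

**Remark 2.5 (Recovering the expected utility).** Under (4) the consumption distributions converge, yet every risky near-minimiser still has $\mathbb EL(C^n)=\infty$. Placing a fraction $\eta$ of initial wealth in the bond plan repairs this. The loss is then at most $L(\eta C^0)$, so bounded convergence and convexity give
$$
\lim_n\mathbb EL\big((1-\eta)C^n+\eta C^0\big)\le(1-\eta)e^{v(\infty)}+\eta L_0 .
$$

### 2.4 Training a Family with a Scaled Loss

In [1], one network is trained across many preferences, and each loss is divided by a parameter-dependent scale. Such a scale does not move the cap.

**Proposition 2.6 (Scaled Families).** *Let $\omega=(\alpha,\rho,a)$ be drawn from a finite set with probabilities $\nu(\omega)>0$, independently of the market. Let $\lambda_n(\omega)$ be given scales in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Along a training sequence, the infimum of $J_{N_n}\big(L^{f_n}_\omega(C_\omega)/\lambda_n(\omega)\big)$ over families of strategies in $\mathcal A^{h_n}$ is*
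$$
\log\sum_\omega\frac{\nu(\omega)}{\lambda_n(\omega)}\,e^{v_\omega(\kappa^n_\omega)}+o(1),
$$
*where $\kappa^n_\omega$ is given by (3) for the parameters $\omega$.*

*Proof.* See Appendix D. ∎

## 3 Sensitivity to the Batch Size and the Floor

For fixed $h$ the cap tends to zero, and we can compute how quickly the benefit of the stock disappears. We can also measure the importance of being able to sell after a fall. A *glide path* is a strategy in $\mathcal A^h$ with deterministic $\pi$ and any consumption rule. Let $\hat v^{\,\mathrm{gl}}(N,h)$ be the infimum of $J_N(L(C))$ over glide paths, and put
$$
g_j=\frac{(\mu-r)\,y\,X^0_{j-1}}{L_0}>0,\qquad k_N=\frac{\log\log N}{\gamma\sigma\sqrt{2\log N}} .
$$

**Proposition 3.1 (Rates of Collapse to Bonds).** *For fixed $h$,*
$$
v(0)-\hat v(N,h,0)\sim\frac{k_N}{\sqrt h}\sum_{j=1}^Tg_j\qquad(N\to\infty),
$$
$$
v(0)-\hat v(\infty,h,f)\sim\frac{f^{\gamma/2}\log(1/f)}{\sigma\sqrt{2\beta h}}\sum_{j=1}^T\frac{g_j}{\sqrt{T-j+1}}\qquad(f\to0).
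$$
*For glide paths, uniformly in $h$,*
$$
v(0)-\hat v^{\,\mathrm{gl}}(N,h)\sim k_N\Big(\sum_{j=1}^Tg_j^2\Big)^{1/2}\qquad(N\to\infty).
$$

*Proof.* See Appendix D. ∎

For a glide path, the batch size acts as a budget $\int_0^T\pi_t^2\,dt\le k_N^2$ for the whole of retirement, and refining the grid does not relax it. When the floor sets the cap, the cap rises with age. It then depends on the last age in the mortality table, however unlikely that age is to be reached.

As an illustration, take the values $N=4096$, $h=1$ and $\rho=-2$ used in [1], with no floor. Formula (3) gives $\sigma\kappa_j\approx0.26$, which exceeds $\sigma\pi_M=\theta/3$ for any Sharpe ratio below $0.77$. For $\theta=0.3$, the cap falls to $\pi_M$ only when $N$ is about $10^{206}$. This is consistent with the agreement reported in [1], despite Proposition 1.1. For a 55-year glide path, the same batch corresponds to a portfolio volatility of only $3.5\%$ a year, against $\sigma\pi_M=10\%$. These figures evaluate asymptotic formulae and are not error bounds. Lower-order terms depend on $\alpha$ and may be large at practical batch sizes.

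## 4 Conclusions

Under Exponential Kihlstrom–Mirman preferences with a negative power felicity, the batch size and the consumption floor help to define the problem being solved. With an exact expectation and no floor, fixed-weight investment is degenerate. With a large batch or a small floor, it is asymptotically continuous trading under the cap (3). The cap costs nothing exactly when it is at least the Merton ratio.

This gives a consistency theorem for the training objective of [1] that does not rely on the discretised expectation being finite. It also shows that the batch size cannot be sent to infinity, and the floor to zero, independently of the time step.

## References

[1] J. Armstrong, C. Buescu, J. Dalby and R. Hobbs. Machine-learning a family of solutions to an optimal pension investment problem. arXiv:2511.07045.

[2] J. Armstrong and C. Buescu. Collectivised pension investment with exponential Kihlstrom–Mirman preferences. arXiv:1911.02296.

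[3] J. Geweke. A note on some limitations of CRRA utility. *Economics Letters* 71, 2001.

[4] L. C. G. Rogers. The relaxed investor and parameter uncertainty. *Finance and Stochastics* 5, 2001.

[5] J. P. Temme. Power utility maximization in exponential Lévy models: convergence of discrete-time to continuous-time maximizers. arXiv:1103.5575.

[6] D. M. Kreps and W. Schachermayer. Convergence of optimal expected utility for a sequence of discrete-time markets. *Mathematical Finance* 30, 2020.

[7] M. Hutzenthaler and A. Jentzen. Convergence of the stochastic Euler scheme for locally Lipschitz coefficients. *Foundations of Computational Mathematics* 11, 2011.

[8] A. Javeed and J. Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632.

[9] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[10] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 1981.

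[11] U. Sadana, E. Delage and A. Georghiou. Mitigating optimistic bias in entropic risk estimation and optimization. arXiv:2409.19926.

[12] A. Ruszczyński and S. Yang. Risk-averse control of Markov systems with value function learning. arXiv:2312.00946.

[13] A. Patel and A. Ruszczyński. Mini-batch risk-averse deep Q-learning: a robot navigation case study. arXiv:2609.07998.

[14] J. C. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. *Journal of Economic Theory* 49, 1989.

[15] J. Xia. Risk aversion and portfolio selection in a continuous-time model. arXiv:0805.0618.

## Appendix A: Preliminary Estimates

We write $M_0$ for a constant that depends only on the model of Section 1.1, and $M$ for one that may also depend on auxiliary parameters already fixed. Both may change from line to line. We put
$$
|\kappa|=\max_j\kappa_j,\qquad m(\kappa)=\min(1,|\kappa|),\qquad \psi(\Lambda)=\frac{\log\Lambda}{\sqrt{2\Lambda}} .
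$$
We also put $D_N(z)=N\log(1+z/N)$ and $D_\infty(z)=z$.

**Lemma A.1 (No Recovery).** *For a strategy in $\mathcal A(\kappa)$, $t\le T$ and $R\ge2$,*
$$
\mathbb P\Big(\sup_{s\ge t}Y_s\ge RY_t\,\Big|\,\mathcal F_t\Big)\le M_0\,m(\kappa)R^{-1/2}.
$$
*In particular, every strategy satisfies*
$$
\mathbb P\big(C_i\le M_0Y_t\text{ for all }i\ge t\mid\mathcal F_t\big)\ge\tfrac12. \tag{5}
$$

*Proof.* Call the event $E$. Since $Y$ is a positive $\mathbb Q$-local martingale, $\mathbb Q(E\mid\mathcal F_t)\le1/R$. If $|\kappa|\le1$, Doob's inequality also gives
$$
\mathbb Q(E\mid\mathcal F_t)\le\frac{e^{\sigma^2|\kappa|^2T}-1}{(R-1)^2}\le\frac{M_0|\kappa|^2}R .
$$
By Cauchy–Schwarz, $\mathbb P(E\mid\mathcal F_t)\le e^{\theta^2T/2}\,\mathbb Q(E\mid\mathcal F_t)^{1/2}$. For (5), take $\kappa=\infty$ and $R$ large, and use $C_i\le xY_i/b_i$. ∎

**Lemma A.2 (From Batches to Single Scenarios).** *Let $\ell\ge q>0$.*

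*(a) If $\ell=\ell'+\ell''$ with $q\le\ell'\le K$ and $\ell''\ge0$, then*
$$
\log\mathbb E\ell'-\frac{K^2}{2q^2N}\le J_N(\ell)\le\log\mathbb E\ell'+\mathbb ED_N(\ell''/q).
$$

*(b) If $J_N(\ell)\le J^*$, then $\mathbb P(\ell\ge qz)\le M/z$ for all finite $z\in(0,N]$, where $M$ depends only on $J^*$ and $q$.*

*Proof.* For $N=\infty$, part (a) is immediate and part (b) is Markov's inequality. Let $N<\infty$.

(a) For $z,z_0\ge q$ we have $\log z\ge\log z_0+(z-z_0)/z_0-(z-z_0)^2/(2q^2)$. Apply this to the sample mean of $\ell'$, with $z_0=\mathbb E\ell'$, to obtain the lower bound. The upper bound follows from Jensen's inequality and
$$
\log\Big(\frac1N\sum_i\ell_i\Big)\le\log\Big(\frac1N\sum_i\ell'_i\Big)+\sum_i\log\Big(1+\frac{\ell_i''}{qN}\Big).
$$

(b) Let $p=\mathbb P(\ell\ge qz)$. If $Np<8$, then $p\le8/z$. Otherwise, Chebyshev's inequality shows that with probability at least $1/2$, at least $Np/2$ of the copies reach $qz$. The sample mean is always at least $q$, so $J^*-\log q\ge\frac12\log(pz/2)$. ∎

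**Lemma A.3 (Shocks Below the Cap).** *Fix $A>0$ and $\epsilon\in(0,1)$, and let $Z$ be standard normal. Suppose that $\Lambda=\min(\log N,F)$ is finite and sufficiently large, and that $0<s\le(1-\epsilon)\psi(\Lambda)$. Then*
$$
\mathbb E\Big[D_N\big(e^{A+\min(Ae^{s|Z|},F)}\big);\ s|Z|>1\Big]\le Me^{-\epsilon/(8s^2)} .
$$

*Proof.* Write $G(z)$ for the integrand at $|Z|=z$, and let $z_1=(1-\epsilon/2)(\log\Lambda)/s$. Then $z_1^2\ge2(1+\epsilon)\Lambda$.

For large $\Lambda$, the inequality $Ae^{sz}\le z^2/4$ holds at $z=1/s$, because $s$ is small. It holds at $z=z_1$, because $e^{sz_1}=\Lambda^{1-\epsilon/2}$. As $sz-2\log z$ is convex, it holds throughout $[1/s,z_1]$. On that interval, $G(z)\le e^{A+z^2/4}$.

For $z\ge z_1$ we have $G(z)\le Me^{\Lambda+sz}$. This follows from $D_N(w)\le w$ if $\Lambda=F$, and from $D_N(w)\le N\log(1+w)$ if $\Lambda=\log N$. In this range, $\Lambda\le(\frac12-\frac\epsilon4)z^2$ and $sz\le s^2z^2\le\epsilon z^2/8$.

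Hence $G(z)e^{-z^2/2}\le Me^{-\epsilon z^2/8}$ for all $z>1/s$, and integration gives the result. ∎

For the next lemma, let $g(t)=g_j$ during year $j$, with $g_j$ as in Section 3.

**Lemma A.4 (Small Exposures).** *Fix $K>L_0+yx$. Suppose that $\int_0^T(\pi^n_t)^2dt\le d_n^2$ almost surely, for constants $0<d_n\to0$. Then*
$$
\log\mathbb E[L(C^n)\wedge K]\ge v(0)-\mathbb E\int_0^Tg(t)\pi^n_t\,dt+o(d_n),
$$
*with equality if $c^n=c^0$. Consequently,*
$$
v(0)-v(\kappa)=\sum_jg_j\kappa_j+o(|\kappa|)\quad\text{as }\kappa\to0, \tag{6}
$$
$$
m(\kappa)/M_0\le v(0)-v(\kappa)\le M_0\,m(\kappa)\quad\text{for all }\kappa. \tag{7}
$$

*Proof.* Let $\Delta(C)=L(C)\wedge K-L_0+y(b\cdot C-x)$. By strict convexity and the choice of $K$, this function is nonnegative and is bounded away from zero outside each neighbourhood of $C^0$. It is smooth near $C^0$ and grows at most linearly, so $\Delta(C)\le M|C-C^0|^2$.

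Doob's inequality gives $\mathbb E\sup_t|Y^n_t-1|^2=O(d_n^2)$, and we have $0\le X^n\le xY^n$. Taking expectations in (1) yields
$$
\mathbb E[L(C^n)\wedge K]=L_0-y(\mu-r)\,\mathbb E\int_0^T\pi^n_tX^n_t\,dt+\mathbb E\Delta(C^n).
$$
The middle term is $O(d_n)$. The claimed inequality is therefore trivial along any subsequence on which $\mathbb E\Delta(C^n)$ is bounded away from zero, and we may assume that $\mathbb E\Delta(C^n)\to0$.

Then $C^n\to C^0$ in probability. By (1), $\sup_t|X^n_t-X^0_t|\to0$ in probability, and hence in $L^1$, since it is bounded in $L^2$. Replacing $X^n$ by $X^0$ thus costs $o(d_n)$, which proves the inequality. If $c^n=c^0$, then $C^n_j=Y^n_jC^0_j$, so $\mathbb E\Delta(C^n)=O(d_n^2)$ and equality holds.

The inequality gives "$\le$" in (6). For "$\ge$", use $c^0$ and hold $\pi=\kappa_j$ in year $j$ until $Y$ hits $1/2$, then hold bonds. The loss is bounded, and the hitting probability tends to zero. Finally, (7) follows from (6), the monotonicity of $v$ and the bound $v\ge\log q$. ∎

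We will repeatedly *mix* strategies. A convex combination of two funds is again a fund. Its plan is the same combination of the two plans, and its stock proportion is the fund-weighted average of the two proportions. In particular, the plans arising from $\mathcal A(\kappa)$ form a convex set.

**Lemma A.5 (Mixing with Bonds).** *For each $\eta\in(0,\frac12]$ there are $K\ge q$ and $\epsilon\in(0,\frac14]$ with the following property. For any $\kappa$ and any plan $C$ from $\mathcal A((1+\epsilon)\kappa)$, there is a strategy $(\tilde c,\tilde\pi)\in\mathcal A(\kappa)$ with*
$$
\mathbb EL(\tilde C)\le\mathbb E[L(C)\wedge K]+M_0\eta\,m(\kappa),\qquad
\mathbb P\big(\tilde C\ne(1-\eta)C+\eta C^0\big)\le\eta .
$$
*It also satisfies $\tilde Y\ge\epsilon$, and $\tilde c_j\in[\epsilon,1-\epsilon]$ for $j<T$.*

*Proof.* Let $K=2L(\eta C^0)$. By monotonicity and convexity, every positive vector $C'$ satisfies
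$$
L\big((1-\eta)C'+\eta C^0\big)\le(1-\eta)\big(L(C')\wedge K\big)+\eta L_0. \tag{8}
$$
By Lemma A.1, we can choose $R\ge2$ such that $\mathbb P(\sup Y\ge R)\le\eta\,m(\kappa)/(1+K)$ for all $\kappa$ and all strategies in $\mathcal A(2\kappa)$. Put $d=\eta\min_jb_jC^0_j$ and $\epsilon=d/(xR)$.

Switch the given strategy to bonds when $Y$ hits $R$, keeping its consumption proportions. Call the resulting fund $X'$, and let $\tilde X=(1-\eta)X'+\eta X^0$. Before time $T$ we have $X'\le xR$ and $\eta X^0\ge d$, so
$$
|\tilde\pi|\le|\pi|\,\frac{xR}{xR+d}=\frac{|\pi|}{1+\epsilon}.
$$
Also $d\le\tilde X\le xR$ before time $T$, $b_j\tilde C_j\ge d$ and $\tilde Y\ge\tilde X/x$. These give the bounds on $\tilde c$ and $\tilde Y$. The probability bound follows from the choice of $R$.

By (8),
$$
\mathbb EL(\tilde C)\le(1-\eta)\mathbb E[L(C)\wedge K]+\eta L_0+\eta\,m(\kappa).
$$
By (7), $L_0\le e^{v(\kappa)}+M_0m(\kappa)\le\mathbb EL(\tilde C)+M_0m(\kappa)$. Substituting this and rearranging completes the proof. ∎

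**Lemma A.6 (Stability).** *For each $\zeta>0$ there is $\eta>0$ such that, for every $\kappa$, any two plans $C,C'$ from $\mathcal A(\kappa)$ with expected loss at most $e^{v(\kappa)}+\eta$ satisfy $\mathbb P(|C-C'|\ge\zeta)\le\zeta$.*

*Proof.* Take $\eta\le1$. By Lemma A.1, (2) and Markov's inequality, both plans lie in a fixed compact subset of $(0,\infty)^{T+1}$ with probability at least $1-\zeta/2$. For pairs in this set at distance at least $\zeta$, the gap
$$
\tfrac12L(C)+\tfrac12L(C')-L\big(\tfrac12(C+C')\big)
$$
is at least some $d>0$. The gap is always nonnegative, and its expectation is at most $\eta$ because the midpoint is feasible. It suffices to take $\eta\le d\zeta/2$. ∎

## Appendix B: Proof of Theorem 2.2

We usually suppress the index $n$ on $N,h,f$ and $\Lambda_j$. We write $m_n=m(\kappa^n)$ and $L_n=L^{f}(C^n)$. The following facts hold for large $n$.

- Since $\Lambda_T\le\Lambda_j\le\Lambda_1\le T\Lambda_T$ and $\Lambda_T\to\infty$, we have $\kappa^n_1\le\kappa^n_j\le\sqrt T\kappa^n_1$.
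- Since $h\le1$, we have $m_n\ge\psi(\Lambda_j)/M_0$. Hence $1/N=o(m_n)$, and $e^{-d\Lambda_j}=o(m_n)$ for each $d>0$.
- For fixed $K$ we have $L^f\wedge K=L\wedge K$, by (2).

### B.1 The Lower Bound

**Lemma B.1.** *Suppose that strategies in $\mathcal A^{h_n}$ satisfy $\mathbb P(L_n\ge qz)\le M/z$ for all finite $z\in(0,N]$.*

*(a) For each $\epsilon\in(0,1)$, the probability that $\pi^n$ ever violates the cap $(1+\epsilon)\kappa^n$ is $o(m_n)$.*

*(b) For each $\eta\in(0,\frac12]$, there are $K$ and plans $\tilde C^n$ from $\mathcal A(\kappa^n)$ such that, for large $n$,*
$$
\mathbb EL(\tilde C^n)\le\mathbb E[L_n\wedge K]+M_0\eta\,m_n,\qquad
\mathbb P\big(\tilde C^n\ne(1-\eta)C^n+\eta C^0\big)\le2\eta .
$$

*Proof.* (a) Let $\tau$ be the first grid time at which the cap is violated, with $\tau=\infty$ if there is none. Fix $R\ge2$. For a grid time $t$ in year $j$, put $E_t=\{\tau=t,\ Y_t\le R\}$ and $z_j=\sqrt{2\Lambda_j/(1+\epsilon)}$.

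On $E_t\cap\{\operatorname{sgn}(\pi_t)Z_t\le-z_j\}$, the inequality $\sigma\pi\theta-\frac12\sigma^2\pi^2\le\frac12\theta^2$ gives
$$
\log\frac{Y_{t+h}}{Y_t}\le-(1+\epsilon)\sigma\sqrt h\,\kappa^n_jz_j+\frac{\theta^2}2=-\frac{\sqrt{1+\epsilon}}{\gamma}\log\Lambda_j+\frac{\theta^2}2 .
$$
Apply (5) at time $t+h$. With conditional probability at least $1/2$, and for large $n$,
$$
C_i^{-\gamma}\ge\Lambda_j^{\sqrt{1+\epsilon}}/M\ge\Lambda_j/\beta\qquad\text{for all }i\ge j .
$$
In that case (2) gives
$$
\log(L_n/q)\ge(T-j+1)\min(\Lambda_j,\beta f^{-\gamma})\ge\Lambda_j .
$$

The events $E_t$ are disjoint, $Z_t$ is independent of $\mathcal F_t$, and $e^{\Lambda_j}\le N$. Writing $\Phi$ for the normal distribution function, we obtain
$$
\tfrac12\Phi(-z_j)\sum_{t\text{ in year }j}\mathbb P(E_t)\le\mathbb P(L_n\ge qe^{\Lambda_j})\le Me^{-\Lambda_j}.
$$
Since $\log\Phi(-z_j)\sim-\Lambda_j/(1+\epsilon)$, the sum is $o(m_n)$.

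The strategy that switches to bonds at $\tau$ lies in $\mathcal A((1+\epsilon)\kappa^n)$. By Lemma A.1, $\mathbb P(\tau<\infty,\ Y_\tau>R)\le M_0m_nR^{-1/2}$. As $R$ is arbitrary, (a) follows.

(b) Take $K$ and $\epsilon$ from Lemma A.5, and apply that lemma to the strategy that switches to bonds at $\tau$. By (a), its plan differs from $C^n$ with probability $o(m_n)$. ∎

### B.2 The Upper Bound

**Lemma B.2.** *Suppose that $\kappa^n\to\kappa\in[0,\infty]^T$. For each $\eta\in(0,\frac12]$, there are $K$ and strategies in $\mathcal A^{h_n}$ such that, for large $n$,*
$$
\mathbb E[L_n\wedge K]\le e^{v(\kappa^n)}+M_0\eta\,m_n,\qquad \mathbb ED_N\big((L_n-K)^+/q\big)=o(m_n).
$$

*Proof.* **Step 1: a stop-loss controls the tail.** Fix $\delta\in(0,\frac12]$ and let
$$
B_j=\min\big((1-\delta)\kappa^n_j,\ h^{-1/4}\big),\qquad s_j=\gamma\sigma\sqrt h\,B_j .
$$
Then $s_j\le(1-\delta)\psi(\Lambda_j)\to0$. Take any strategy in $\mathcal A^h$ with $|\pi|\le B_j$ in year $j$ and $c_j\in[\delta,1-\delta]$ for $j<T$. Modify it by switching to bonds at the first time in $\{h,2h,\dots,T\}$ at which $Y<\delta$. The bounds on the consumption proportions give $C_i\ge Y_i/M$.

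Suppose that the switch is triggered by the step starting at a time $t$ in year $j$. Then $Y_i\ge\delta$ for $i<j$. For $i\ge j$ and large $n$,
$$
Y_i=Y_{t+h}\ge\delta\exp(-1-s_j|Z_t|/\gamma).
$$
By (2), there is a constant $A$, depending only on $\delta$ and the model, such that
$$
L_n/q\le\exp\big(A+\min(Ae^{s_j|Z_t|},F_j)\big)
$$
in this case, and $L_n/q\le e^A$ if there is no switch.

Let $K\ge qe^{A+Ae}$. Then $L_n>K$ requires a switch with $s_j|Z_t|>1$. Summing Lemma A.3 over the grid gives
$$
\mathbb ED_N\big((L_n-K)^+/q\big)\le M\sum_jh^{-1}e^{-\delta/(8s_j^2)} .
$$
Now $h^{-1}\le(\gamma\sigma/s_j)^4$ and $s_j\le\gamma\sigma m_n$, so the right-hand side is $o(m_n)$. It remains to choose strategies of this form that satisfy the first inequality.

**Step 2: the case $\kappa=0$.** Choose $\delta\le\eta$ with $c^0_j\in[\delta,1-\delta]$ for $j<T$. Use $c^0$ and $\pi=(1-\delta)\kappa^n_j$ in year $j$, with the stop-loss. The probability of a switch tends to zero. For large $K$, Lemma A.4 and (6) give
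$$
\log\mathbb E[L_n\wedge K]=v(0)-(1-\delta)\sum_jg_j\kappa^n_j+o(m_n)\le v(\kappa^n)+M_0\eta\,m_n .
$$

**Step 3: the case $\kappa\ne0$.** Here every $\kappa_j$ is positive, $m_n\to m(\kappa)>0$ and $h\to0$. Take $\epsilon$ from Lemma A.5 and put $\delta=\epsilon/3$. Since $(1+\epsilon)(1-\delta)>1$, we have $\kappa^n\le(1+\epsilon)(1-\delta)\kappa$ for large $n$.

Choose a strategy in $\mathcal A((1+\epsilon)(1-\delta)\kappa)$ whose expected loss is within $\eta\,m(\kappa)$ of the infimum. Lemma A.5 turns it into a strategy $(\tilde c,\tilde\pi)\in\mathcal A((1-\delta)\kappa)$ with $\tilde Y\ge3\delta$ and $\tilde c_j\in[\delta,1-\delta]$ for $j<T$. For large $n$,
$$
\mathbb EL(\tilde C)\le e^{v(\kappa^n)}+M_0\eta\,m_n .
$$

We now move this strategy onto the grid. The process $\tilde\pi$ is a limit in probability, in the $L^2[0,T]$ norm, of step processes whose values are continuous functions of finitely many earlier values of $W$. Round their observation times down and their jump times up to the grid, and treat each $\tilde c_j$ similarly. As $h\to0$, a diagonal argument gives $(c^n,\pi^n)\in\mathcal A^{h_n}$ with
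$$
c^n\to\tilde c\quad\text{and}\quad\int_0^T|\pi^n_t-\tilde\pi_t|^2dt\to0\quad\text{in probability.}
$$
Truncate $c^n_j$ to $[\delta,1-\delta]$ for $j<T$, and truncate $\pi^n$ to $[-B_j,B_j]$ in year $j$. This preserves the convergence, because $B_j\to(1-\delta)\kappa_j\ge|\tilde\pi|$.

It follows that $\sup_t|Y^n_t-\tilde Y_t|\to0$ in probability. The stop-loss is therefore triggered with probability tending to zero, and $C^n\to\tilde C$ in probability. Bounded convergence gives $\limsup_n\mathbb E[L_n\wedge K]\le\mathbb EL(\tilde C)$. ∎

### B.3 Completion of the Proof

For (i), by (7) it suffices to show that $\hat v_n=v(\kappa^n)+o(m_n)$. Passing to subsequences, we may assume that $\kappa^n$ converges. Lemmas B.2 and A.2(a) give
$$
\hat v_n\le v(\kappa^n)+M_0\eta\,m_n+o(m_n).
$$

Conversely, take strategies with $J_N(L_n)\le\hat v_n+m_n/n$. Since $\hat v_n\le v(0)$, Lemma A.2(b) supplies the hypothesis of Lemma B.1. That lemma and Lemma A.2(a) give
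$$
v(\kappa^n)\le\log\mathbb EL(\tilde C^n)\le J_N(L_n)+M_0\eta\,m_n+o(m_n). \tag{9}
$$
As $\eta$ is arbitrary, (i) follows.

Lemma B.1 applies in the same way to any near-minimisers, and its part (a) gives (ii).

For (iii), fix $\zeta>0$. By (9) and (i), $\log\mathbb EL(\tilde C^n)\le v(\kappa^n)+M_0\eta+o(1)$. For small $\eta$ and large $n$, Lemma A.6 gives $\mathbb P(|\tilde C^n-\hat C^n|\ge\zeta)\le\zeta$. Outside an event of probability at most $2\eta$, we have $|\tilde C^n-C^n|=\eta|C^n-C^0|$. The plans $C^n$ are bounded in probability by Lemma A.1. Letting $\eta\to0$ and then $\zeta\to0$ proves (iii). ∎

## Appendix C: Proofs of Theorems 2.3 and 2.4

### C.1 The Continuous-Trading Optimum

Set $V_T(w)=q_T\exp(\beta(w/b_T)^{-\gamma})$. For $j<T$, define
$$
U_j(w)=\inf\big\{\mathbb EV_{j+1}(\xi):\ \xi>0\text{ is }\mathcal F_1\text{-measurable},\ \mathbb E[H_1\xi]\le w\big\},
$$
$$
V_j(w)=\inf\big\{e^{\beta C^{-\gamma}}(q_j+U_j(w')):\ C,w'>0,\ b_jC+w'\le w\big\}.
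$$
Let $\mathcal V$ be the class of strictly decreasing functions $V:(0,\infty)\to(0,\infty)$ for which $z\mapsto\log V(z^{-1/\gamma})$ is convex. Such functions tend to infinity at $0$. With $\bar q_j=\sum_{t\ge j}q_t$, we show by backward induction that
$$
V_j\in\mathcal V,\qquad V_j(\infty)=\bar q_j,\qquad V_j(w)\ge\bar q_j\exp\big(\beta(w/b_j)^{-\gamma}\big). \tag{10}
$$
This is clear for $j=T$. Assume it for $j+1$.

**The investment step.** The function $\Psi(z)=V_{j+1}(z^{-1/\gamma})$ is convex. By (10), its subgradients at $z$ are at least
$$
\frac{\Psi(z)-\Psi(0+)}{z}\ge\bar q_{j+1}\beta b_{j+1}^\gamma>0 .
$$
For $p>0$, let $I(p)$ minimise $V_{j+1}(w)+pw$. The minimiser exists and is unique, because $\Psi(z)+pz^{-1/\gamma}$ is strictly convex and tends to infinity at both ends. Comparing the objectives for two values of $p$ shows that $I$ is nonincreasing.

The first-order condition is $pI(p)^{1+\gamma}/\gamma\in\partial\Psi(I(p)^{-\gamma})$. By monotonicity of the subdifferential,
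$$
p^{1/(1+\gamma)}I(p)\ \text{ is nondecreasing and bounded below by a positive constant.} \tag{11}
$$
So $\log I$ is a Lipschitz function of $\log p$, and $I(0+)=\infty$. Also $I(\infty)=0$, since $pI(p)\le V_{j+1}(w)+pw$ for every $w$.

It follows that $p\mapsto\mathbb E[H_1I(pH_1)]$ is continuous and nonincreasing, with range $(0,\infty)$. Let $p(w)$ be the smallest point at which it equals $w$, and put $\xi^*=I(p(w)H_1)$. Every $\xi>0$ satisfies
$$
V_{j+1}(\xi)+p(w)H_1\xi\ge V_{j+1}(\xi^*)+p(w)H_1\xi^*. \tag{12}
$$
Hence $\xi^*$ attains $U_j(w)$, which is at most $V_{j+1}(w)$.

Write $\xi^*=\varphi(W^{\mathbb Q}_1)$. Since $\sigma\pi_M=\theta/(1+\gamma)$, the monotonicity of $I$ and (11) give
$$
\varphi(z)\le\varphi(z+d)\le e^{\sigma\pi_Md}\varphi(z)\qquad(d\ge0).
$$
The replicating fund is $\phi(t,W^{\mathbb Q}_t)$, where $\phi(t,z)=\mathbb E\varphi(z+\sqrt{1-t}\,Z)$ and $Z$ is standard normal. The function $\phi(t,\cdot)$ inherits these inequalities. The stock proportion $\sigma^{-1}\partial_z\log\phi$ therefore lies in $[0,\pi_M]$.

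**Preservation of (10).** Put $z=w^{-\gamma}$ and $\zeta=\xi^{-\gamma}$. The budget constraint becomes $\mathbb E[H_1(\zeta/z)^{-1/\gamma}]\le1$. It says that $\zeta/z$ lies in a convex set, so the feasible pairs $(z,\zeta)$ form a convex cone. By Hölder's inequality, $\log\mathbb E\Psi(\zeta)$ is convex in $\zeta$. Its infimum over feasible $\zeta$ is therefore convex in $z$. Scaling up $\xi^*$ shows that $U_j$ is strictly decreasing. Thus $U_j\in\mathcal V$, and $\bar q_{j+1}\le U_j\le V_{j+1}$.

In the definition of $V_j$ the budget binds. The logarithm of the objective is then strictly convex in $C$ and tends to infinity at both ends of $(0,w/b_j)$. So there is a unique interior minimiser, and it is continuous in $w$. The same cone argument, in the variables $C^{-\gamma}$ and $(w')^{-\gamma}$, gives $V_j\in\mathcal V$. The rest of (10) follows from the bounds on $U_j$ and from $C\le w/b_j$.

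**Verification.** For any strategy, put $S_t=\sum_{i\le t}C_i^{-\gamma}$, with $S_{-1}=0$, and
$$
G_j=\sum_{t<j}q_te^{\beta S_t}+e^{\beta S_{j-1}}V_j(X_{j-}).
$$
Then $G_0=V_0(x)$ and $G_T=L(C)$. We have $\mathbb E^{\mathbb Q}[X_{(j+1)-}\mid\mathcal F_j]\le X_j$. Applying (12) with $w=X_j$ and with $H_{j+1}/H_j$ in place of $H_1$ gives $\mathbb E[G_{j+1}\mid\mathcal F_j]\ge G_j$.

Equality holds for the strategy assembled from the minimisers above. That strategy is therefore optimal, and it has $0\le\pi^*\le\pi_M$. Uniqueness of $C^*$ follows from Lemma A.6. In particular, $v(\kappa)=v(\infty)$ whenever every $\kappa_j\ge\pi_M$.

### C.2 Every Smaller Cap is Costly

Suppose that $v(\kappa)=v(\infty)$, and take a minimising sequence in $\mathcal A(\kappa)$. By Lemma A.6, its plans converge to $C^*$ in probability.

Let $\Gamma^n_t$ and $\Gamma^*_t$ denote the left-hand side of (1) for these strategies and for the optimum. Under $\mathbb Q$, the process $\Gamma^n$ is a nonnegative supermartingale and $\Gamma^*$ is a martingale, both starting at $x$. Since $\Gamma^n_T\to\Gamma^*_T$ in probability, the lemmas of Fatou and Scheffé give convergence in $L^1(\mathbb Q)$.

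The difference $\Gamma^n_t-\mathbb E^{\mathbb Q}[\Gamma^n_T\mid\mathcal F_t]$ is nonnegative, and its $\mathbb Q$-expectation tends to zero. So $\Gamma^n_t\to\Gamma^*_t$ in probability for each $t$. Hence the annual returns $X^n_{j-}/X^n_{j-1}$ converge in probability to $X^*_{j-}/X^*_{j-1}$.

Fix $j$ with $\kappa_j<\infty$. For $k\ge1$, the cap and Fatou's lemma give
$$
\mathbb E^{\mathbb Q}\big[(X^*_{j-}/X^*_{j-1})^k\big]\le\exp\big(\tfrac12k(k-1)\sigma^2\kappa_j^2\big).
$$
On the other hand, the lower bound in (11) gives
$$
X^*_{j-}/X^*_{j-1}\ge\chi\exp\big(\sigma\pi_M(W^{\mathbb Q}_j-W^{\mathbb Q}_{j-1})\big)
$$
for some positive $\mathcal F_{j-1}$-measurable $\chi$. Choose $\chi_0>0$ with $\mathbb Q(\chi\ge\chi_0)\ge\frac12$. The same moment is then at least $\frac12\chi_0^k\exp(\frac12k^2\sigma^2\pi_M^2)$. Letting $k\to\infty$ yields $\kappa_j\ge\pi_M$. This proves Theorem 2.3. ∎

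### C.3 Proof of Theorem 2.4

We have $R_n=1/(2\gamma^2\sigma^2(\kappa^n_1)^2)$, so (4) says that $\liminf_n\kappa^n_1\ge\pi_M$. By Theorem 2.2(i), we may replace $\hat v_n$ by $v(\kappa^n)$.

Assume (4). Apply Lemma A.5 to the optimal strategy, with the constant cap $\pi_M/(1+\epsilon)$. For large $n$ this cap is below every $\kappa^n_j$, so
$$
e^{v(\kappa^n)}\le e^{v(\infty)}+M_0\eta .
$$
Hence $v(\kappa^n)\to v(\infty)$. The plans $\hat C^n$ of Theorem 2.2(iii) then converge to $C^*$ by Lemma A.6, and so do the plans $C^n$.

If (4) fails, then $\kappa^n_1\le k<\pi_M$ along a subsequence. Along it, Theorem 2.3 gives $v(\kappa^n)\ge v(k,\infty,\dots,\infty)>v(\infty)$.

Finally, (7) shows that $v(\kappa^n)\to v(0)$ if and only if $|\kappa^n|\to0$. This is equivalent to $R_n\to\infty$. ∎

## Appendix D: Proofs of the Remaining Propositions

**Proof of Proposition 1.1.** Suppose that $\mathbb P(\pi_t\ne0)>0$ at some grid time $t$. On that event, $Y_{t+h}$ is conditionally lognormal and nondegenerate. By (5), $C_T\le M_0Y_{t+h}$ with probability at least $1/2$ given $\mathcal F_{t+h}$. Hence $C_T$ has no positive lower bound. Moreover, on the same event, (2) gives
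$$
\mathbb E[L(C)\mid\mathcal F_t]\ge\frac q2\,\mathbb E\big[\exp\big(\beta(M_0Y_{t+h})^{-\gamma}\big)\mid\mathcal F_t\big]=\infty .
$$
The inequality $v(0)>v(\infty)$ follows from (7). ∎

**Proof of Proposition 2.6.** Pass to a subsequence along which every $\kappa^n_\omega$ converges. The scaled loss $\ell=L^f_\omega/\lambda_n(\omega)$ is at least $q'=\min_\omega q_\omega/\lambda_{\max}$. We apply Lemma A.2 with $q'$ in place of $q$ and with $\ell'=(L^f_\omega\wedge K_\omega)/\lambda_n(\omega)$.

For the upper bound, use the strategies and constants of Lemma B.2 for each $\omega$. The tail term tends to zero, because $D_N(Mz)\le MD_N(z)$ for $M\ge1$.

For the lower bound, comparison with the bond plans shows that near-minimising families have a bounded objective. Lemma A.2(b) then gives, for each fixed $\omega$,
$$
\mathbb P(L^f_\omega\ge q_\omega z)\le\frac{\mathbb P(\ell\ge q'z)}{\nu(\omega)}\le\frac Mz\qquad(0<z\le N).
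$$
By Lemma B.1, $\mathbb E[L^f_\omega\wedge K_\omega]\ge e^{v_\omega(\kappa^n_\omega)}-M_0\eta$ for suitable $K_\omega$ and large $n$. Apply Lemma A.2(a), and let $\eta\to0$ in both bounds. ∎

**Proof of Proposition 3.1.** The first two statements follow from Theorem 2.2(i), (3) and (6).

For the third, let $\Lambda=\log N$ and let $h$ depend arbitrarily on $N$. Write $\|\cdot\|$ for the $L^2[0,T]$ norm, so that $\|g\|^2=\sum_jg_j^2$. Fix $\epsilon\in(0,1)$.

Take glide paths whose objective is within $o(k_N)$ of the infimum. For deterministic $\pi$ we have $\log Y_T\le\sigma\|\pi\|Z+\theta^2T/2$, with $Z$ standard normal. Suppose that $\|\pi\|>(1+\epsilon)k_N$. On the event $Z\le-\sqrt{2\Lambda/(1+\epsilon)}$, we have $C_T^{-\gamma}\ge\Lambda^{\sqrt{1+\epsilon}}/M_0$, and so $L(C)\ge qN$ for large $N$. This event has probability $N^{-1/(1+\epsilon)+o(1)}$, which contradicts Lemma A.2(b).

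Hence $\|\pi\|\le(1+\epsilon)k_N$ for large $N$. Lemmas A.2(a) and A.4, together with Cauchy–Schwarz, give
$$
\hat v^{\,\mathrm{gl}}(N,h)\ge v(0)-(1+\epsilon)k_N\|g\|+o(k_N).
$$

For the reverse bound, use $c^0$ and $\pi_t=(1-\epsilon)k_Ng(t)/\|g\|$. By the reflection principle, $\gamma\sup_t\big(-\int_0^t\sigma\pi\,dW\big)$ has the law of $s|Z|$, where $s=(1-\epsilon)\psi(\Lambda)$. So $L(C)/q$ is stochastically dominated by $\exp(A+Ae^{s|Z|})$ for a constant $A$.

Lemma A.3 with $F=\infty$ shows that $\mathbb ED_N((L(C)-K)^+/q)=o(k_N)$ for large $K$. Lemmas A.2(a) and A.4 now give
$$
\hat v^{\,\mathrm{gl}}(N,h)\le v(0)-(1-\epsilon)k_N\|g\|+o(k_N).
$$
Letting $\epsilon\to0$ completes the proof. ∎
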